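\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,enumitem,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\bPhi}{\boldsymbol{\Phi}}
\newcommand{\bSig}{\boldsymbol{\Sigma}}
\newcommand{\zb}{\mathbf{z}}
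\newcommand{\vb}{\mathbf{v}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\Vb}{\mathbf{V}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\Reg}{\mathrm{Regret}_\Delta}
\newcommand{\Qry}{\mathrm{Query}}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\sign}{sign}

\title{Active Preference Queries with a Just-Noticeable Difference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Query-efficient reinforcement learning from human feedback (RLHF) obtains constant regret from finitely many labels by assuming a minimal sub-optimality gap $\Delta$. The gap is motivated by the inability of people to perceive small differences, yet the analysis needs people to report those differences with the correct probabilities. We study linear contextual dueling bandits, with $A$ actions in dimension $d$, in which the annotator may answer \emph{arbitrarily} whenever two rewards differ by at most $\eps$. Under the gap assumption, constant regret is achievable if and only if $\Delta>\eps$. Throughout this range, an algorithm based on maximal lotteries has regret $\tilde O(Ad/\Delta)$ and makes $\tilde O(Ad^3/\Delta^2)$ queries over an infinite horizon. If we drop the assumption and instead forgive losses below $\Delta$, the threshold becomes $\Delta>2\eps$. The same regret bound holds, but $\exp(\Omega(d\eps^2/\Delta^2))$ queries are now necessary even with two actions. Away from the threshold we match this exponent up to logarithmic factors, with an algorithm that runs in polynomial time when $\eps\le \Delta d^{-1/2-c}$ for a constant $c>0$.
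\end{abstract}

\section{Introduction}

Language models are aligned by asking people which of two responses they prefer. These labels are expensive, so a learner should ask only when it needs to. \citet{ji} model this task as a linear contextual dueling bandit with active queries. For their algorithm APPO they give a regret bound $\tilde O(d^2/\Delta)$ and a query bound $\tilde O(d^2/\Delta^2)$, where $d$ is the dimension and $\Delta$ is the minimal sub-optimality gap. Neither bound grows with the horizon, and neither grows polynomially with the number of actions $A$.

They justify the gap by the limits of human perception: people cannot tell a nearly optimal response from an optimal one, so both may be counted as optimal \citep[Remark 3.5]{ji}. Their feedback model, however, has no such limit. Every reward difference, however small, is reported through a strictly increasing link function. An annotator who sees no difference in quality will decide on other grounds, such as length, style or position. These answers can be strongly biased, cyclic and frequent, and they look like any other answer. This suggests the following question.
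\begin{center}
\emph{What remains of constant regret and finite query complexity\\ if the annotator really cannot perceive small differences?}
\end{center}

We keep the link function for pairs whose rewards differ by more than a \emph{just-noticeable difference} $\eps$, and assume nothing about the other pairs. We consider both readings of the justification above. In the \emph{gap setting}, every sub-optimal action loses at least $\Delta$. In the \emph{tolerance setting}, smaller losses may occur but are not charged. The two settings turn out to have the same regret rate and exponentially different query complexities (Table~\ref{tab}).

Our algorithm, \textbf{A}ctive \textbf{M}aximal \textbf{L}ottery (AML), forecasts every comparison and plays an equilibrium of the tournament formed by the forecast signs. It asks for a label only if a plausible reward model clearly contradicts the forecast. We prove the following results.
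\begin{itemize}[leftmargin=*]
\item Constant regret is achievable exactly when $\Delta>\eps$ in the gap setting, and exactly when $\Delta>2\eps$ in the tolerance setting. In both ranges AML has regret $\tilde O(Ad/\Delta)$ against adversarial contexts. This is optimal up to logarithmic factors when $\eps=\Theta(\Delta)$ and $\log A$ is at most a small multiple of $d$.
\item In the gap setting AML makes $\tilde O(Ad^3/\Delta^2)$ queries for every $\eps<\Delta$. In the tolerance setting, constant regret requires $\exp(\Omega(d\eps^2/\Delta^2))$ queries even if $A=2$. Counting nearly optimal responses as optimal is therefore no substitute for a gap.
\item When $\Delta/\eps$ is bounded away from the threshold, both settings admit regret and query bounds $\exp(\tilde O(1+d\eps^2/\Delta^2))$ that do not depend on $A$. When $\eps\le\Delta d^{-1/2-c}$, a variant of AML has polynomial regret, query complexity and running time. The exponent $1/2$ is best possible.
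\end{itemize}

\begin{table}[t]
\centering
\caption{Guarantees over an infinite horizon. The last three rows take $\eps=\Delta/4$, the Bradley--Terry link, and $\log A$ at most a small multiple of $d$.}\label{tab}
\medskip
\begin{tabular}{lcc}
\toprule
& Gap setting & Tolerance setting\\
\midrule
Constant regret is achievable iff & $\Delta>\eps$ & $\Delta>2\eps$\\
Regret & $\tilde\Theta(Ad/\Delta)$ & $\tilde\Theta(Ad/\Delta)$\\
Queries, upper bound & $\tilde O(Ad^3/\Delta^2)$ & $\exp(\tilde O(d))$\\
Queries, lower bound & $\tilde\Omega(Ad/\Delta^2)$ & $\exp(\Omega(d))$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Notation} We write $[n]=\{1,\dots,n\}$, $(u)_+=\max\{u,0\}$ and $\|\zb\|_{\bSig}^2=\zb^\top\bSig\zb$, and set $\sign(0)=0$. The $k$-th tensor power of $\zb$ is $\zb^{\otimes k}$. Logarithms are natural. A tilde on an asymptotic symbol hides logarithmic factors in the problem parameters, and never a dependence on the horizon $T$.

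\section{Related Work}

\paragraph{Dueling Bandits with Active Queries} The closest works are \citet{ji}, whose protocol and one-action regret we adopt, and \citet{sekhari}, who obtain gap-dependent bounds for general function classes with regret quadratic in $A$. Both assume that every comparison follows the link function. So does recent work on active preference learning and on the dependence on the link \citep{zhaojun,zhang26}. The model of \citet{ji} is a special case of ours with $\eps=0$. Even there, our regret bound improves on $\tilde O(d^2/\Delta)$ when $A\ll d$, although our query bound is larger by a factor of $d$.

\paragraph{Misspecified and Corrupted Feedback} For linear bandits, \citet{zhang23} prove constant regret when the model error is uniformly $\tilde O(\Delta/\sqrt d)$. Lower bounds based on nearly orthogonal features explain the factor $\sqrt d$ \citep{du,lattimore}, and we use such features too. Corruption-robust dueling bandit algorithms pay for the total amount of corruption \citep{di,cheng,oh}. Neither theory covers our annotator. Its preference probabilities can be wrong by a constant in a constant fraction of all rounds, even when $\eps=0$.

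\paragraph{Imprecise Comparisons} Thresholds of perception entered utility theory through \citet{luce}. \citet{ajtai} and \citet{acharya} study a comparator that is correct when two values differ by more than $\eps$ and adversarial otherwise. They show that the best achievable error in selecting a maximum is $2\eps$. Our factor of two, and the three-item example showing that it is needed, come from their work. They have one fixed set of items, noiseless answers above the threshold, and many comparisons before a decision. We face a new set in every round, and see at most one noisy comparison, which must involve the action already played. \citet{bengs} study dueling bandits in which indifference is reported to the learner, whereas here it is hidden.

\paragraph{Tournaments and Forecasting} Maximal lotteries are classical in social choice \citep{fishburn,laffond} and were brought to dueling bandits by \citet{dudik}. Our first forecaster adapts the betting estimator for set-valued models of \citet{appel}, with experts that abstain as in \citet{freund}. Our second uses defensive forecasting \citep{vovk}. We also use online-to-confidence-set conversion \citep{abbasi}, the pigeonhole argument of \citet{russo}, and the tensor-power method of \citet{alon}. The main new steps are a stability inequality for maximal lotteries (Lemma~\ref{lem:lottery}), a query bound for answers of unknown validity (Lemma~\ref{lem:count}), and the use of the regret bound to shrink the confidence set in the gap setting.

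\section{Preliminaries}

In round $t$ the learner sees a context $x_t$, which may depend on the past. It picks $y_t^1,y_t^2$ from a set $\cA$ of $A$ actions and decides whether to query. A query returns $o_t\in\{0,1\}$, where $o_t=1$ means that $y_t^1$ is preferred. Let $\cC_t$ be the set of queried rounds up to $t$, and let $\Qry(T)=|\cC_T|$.

The reward is $r(x,y)=\la\bt^*,\bphi(x,y)\ra$ for a known feature map $\bphi$ into $\R^d$. Write
\[
\zb_t(y,y')=\bphi(x_t,y)-\bphi(x_t,y'),\qquad u_t(y,y')=\la\bt^*,\zb_t(y,y')\ra .
\]
A function of a pair written without arguments, such as $\zb_t$ or $u_t$, is evaluated at $(y_t^1,y_t^2)$.

\begin{assumption}\label{ass:bound}
For known $L,B\ge1$, we have $\|\bphi(x,y)\|_2\le L/2$, $\|\bt^*\|_2\le B$ and $|r(x,y)-r(x,y')|\le1$. The link $\sigma:[-1,1]\to[0,1]$ is known, and $\sigma(u)-\sigma(v)\ge\kappa(u-v)$ for all $u\ge v$ and some $\kappa>0$. In particular, $\kappa\le1/2$.
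\end{assumption}

\begin{assumption}[Just-noticeable difference]\label{ass:jnd}
There is a known $\eps\ge0$ with the following property. Conditionally on everything that precedes the answer, $\PP(o_t=1)=\sigma(u_t)$ whenever $|u_t|>\eps$.
\end{assumption}

When $|u_t|\le\eps$, the answer may depend in any way on $\bt^*$, the history and the ordered pair. Both assumptions are in force throughout. Let $\Delta(x,y)=\max_{y'}r(x,y')-r(x,y)$. For a known $\Delta\in(0,1]$, define
\[
R_t(y)=\Delta(x_t,y)\,\ind\{\Delta(x_t,y)\ge\Delta\},\qquad \Reg(T)=\sum_{t=1}^TR_t(y_t^1).
\]

\begin{definition}
In the \emph{gap setting}, every nonzero $\Delta(x,y)$ is at least $\Delta$, and we put $s=\Delta$. In the \emph{tolerance setting}, nothing is assumed about the gaps, and we put $s=\Delta/2$.
\end{definition}

\begin{remark}
In the gap setting, $\Reg$ is the regret of \citet{ji}. Optimal actions may be tied, and sub-optimal actions may be arbitrarily close to each other, so arbitrary answers still occur. In the tolerance setting, $\Reg$ is a lenient regret in the sense of \citet{merlis}. In both cases, $s$ is the smallest reward difference whose sign our algorithms try to learn.
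\end{remark}

\section{Algorithm}

Algorithm~\ref{alg:main} has three components, which we describe in turn.

\begin{algorithm}[ht]
\caption{Active Maximal Lottery (AML)}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Thresholds $s>\eps$, confidence parameters $\beta$ and $\alpha$
\FOR{$t=1,2,\dots$}
\STATE Observe $x_t$ and compute the forecasts $f_t(y,y')$ by \eqref{eq:forecast}
\STATE Find $\pi_t$ satisfying \eqref{eq:lottery} and play $y_t^1\sim\pi_t$
\STATE With probability $1/2$ draw $y_t^2$ uniformly; otherwise take $y_t^2\in\arg\max_yU_t(y_t^1,y)$
\IF{$U_t(y_t^1,y_t^2)\ge s$}
\STATE Query $o_t$, update the weights by \eqref{eq:update}, and update the confidence set
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Forecasts from Abstaining Experts} For each $j\ge1$, let $\mathcal N_j$ be a $2^{-j}/L$-net of the ball of radius $B$, with $|\mathcal N_j|\le(1+2^{j+1}LB)^d$. An expert is a pair $h=(j,\bt)$ with $\bt\in\mathcal N_j$. Its initial weight is $w_1(h)=2^{-j}/|\mathcal N_j|$. Given $\zb$, let $\bar u$ be $\la\bt,\zb\ra$ clipped to $[-1,1]$. The expert announces the interval
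\[
I_h(\zb)=\begin{cases}[\bar u-2^{-j},\bar u+2^{-j}]&\text{if }|\bar u|>\eps+2^{-j},\\ \R&\text{otherwise.}\end{cases}
\]
Thus it abstains on pairs that it believes may be imperceptible. For $f\in[-1,1]$, let $g_h(\zb,f)$ be the projection of $f$ onto $I_h(\zb)$, minus $f$. Then $|g_h|\le2$. The forecast $f_t(y,y')$ is the midpoint of the set of solutions $f\in[-1,1]$ of
\begin{equation}\label{eq:forecast}
\sum_hw_t(h)\,g_h\big(\zb_t(y,y'),f\big)=0 .
\end{equation}
The left side is continuous, nonincreasing, nonnegative at $-1$ and nonpositive at $1$, so the solutions form a nonempty closed interval. Since $g_h(-\zb,-f)=-g_h(\zb,f)$, we have $f_t(y',y)=-f_t(y,y')$. Weights change only after a query, when we set
\begin{equation}\label{eq:update}
w_{t+1}(h)=w_t(h)\Big(1+\frac\kappa4\,g_h(\zb_t,f_t)\big(o_t-\sigma(f_t)\big)\Big).
\end{equation}
The weights stay positive, and by \eqref{eq:forecast} they always sum to one.

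\paragraph{Maximal Lottery} The forecasts need not come from any reward function and may contain cycles. We choose a distribution $\pi_t$ on $\cA$ such that
\begin{equation}\label{eq:lottery}
\sum_y\pi_t(y)\sign f_t(y,y')\ge0\qquad\text{for all }y'\in\cA .
\end{equation}
It exists by the minimax theorem. The reason for this choice is that a query must involve $y_t^1$. An action with the most forecast wins can be poor solely because of a wrong forecast about two other actions, which playing it would never reveal. Lemma~\ref{lem:lottery} shows that the loss of $\pi_t$ is always explained by errors on the actions that $\pi_t$ itself plays.

\paragraph{Query Criterion} A parameter can explain a forecast by agreeing with it, or by declaring the pair imperceptible. We therefore use the loss
\[
\ell_\eps(u,f)=\min\big\{(|u|-\eps)_+,\ |u-f|\big\}.
\]
The confidence set $\Theta_t$ consists of all $\bt$ with $\|\bt\|_2\le B$ such that
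\begin{align}
\sum_{\tau\in\cC_{t-1}}\ell_\eps(\la\bt,\zb_\tau\ra,f_\tau)^2&\le\beta\log(3+|\cC_{t-1}|),\label{eq:conf1}\\
\sum_{\tau\in\cC_{t-1}}\ell_0(\la\bt,\zb_\tau\ra,f_\tau)^2&\le\alpha\beta\log(3+|\cC_{t-1}|)\qquad\text{(gap setting only).}\label{eq:conf2}
\end{align}
Constraint \eqref{eq:conf2} is the source of the exponential saving. With a gap, a comparison involving an optimal action is either perceptible or an exact tie, and $y_t^1$ is optimal in all but boundedly many rounds. The set $\Theta_t$ is compact and contains $\mathbf 0$. The uncertainty of a pair is the largest margin by which a plausible parameter contradicts the forecast sign:
\[
U_t(y,y')=\max\Big\{\min\{1,|\la\bt,\zb_t(y,y')\ra|\}\ :\ \bt\in\Theta_t,\ f_t(y,y')\la\bt,\zb_t(y,y')\ra\le0\Big\}.
\]

\section{Theoretical Analysis}\label{sec:main}

For integers $k\ge1$, let
\[
D_k=\binom{d+k+1}{k+1}\le(d+1)^{k+1},\qquad m_k=18(k+1)D_k\log(3LB/s).
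\]

\begin{theorem}\label{thm:upper}
Suppose $s>\eps$, and let $\delta\in(0,1)$. Run Algorithm~\ref{alg:main} with
\[
\beta=\frac{24}{\kappa^2}\Big((d+2)\log\frac{18LB}{s-\eps}+\log\frac1\delta\Big),\qquad \alpha=2+\frac{180A\eps^2}{\Delta^2}.
\]
With probability at least $1-\delta$, the following hold for all $T$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item In both settings, $\Reg(T)\le90A\beta/\Delta$.
\item We have $\Qry(T)\le3G\log G$ and $\Reg(T)\le200\Delta G\log G$ for each of these values of $G$:
\begin{enumerate}[label=(\alph*)]
\item $G=8\alpha\beta m_1/\Delta^2$, in the gap setting;
\item $G=2\beta m_k(2/s)^{2k}$, in both settings, for every $k\ge1$ with $4m_k(\eps/s)^{2k}\le1$.
\end{enumerate}
\end{enumerate}
\end{theorem}

\begin{remark}
In the gap setting, parts (i) and (ii)(a) give
\[
\Reg(T)=\tilde O\Big(\frac{Ad}{\kappa^2\Delta}\Big),\qquad
\Qry(T)=\tilde O\Big(\Big(1+\frac{A\eps^2}{\Delta^2}\Big)\frac{d^3}{\kappa^2\Delta^2}\Big).
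\]
The distance $\Delta-\eps$ to the threshold enters only through a logarithm.
\end{remark}

\begin{remark}\label{rem:degree}
Part (ii)(b) does not involve $A$. A suitable $k$ always exists, because $m_k$ grows polynomially in $k$. If $\eps\le s/(2\sqrt{m_1})=\tilde\Theta(\Delta/d)$, then $k=1$ gives regret $\tilde O(d^3/(\kappa^2\Delta))$ and $\tilde O(d^3/(\kappa^2\Delta^2))$ queries. If $\eps/s$ is bounded away from $1$, then Lemma~\ref{lem:degree} provides $k=O(d\eps^2/\Delta^2)+\tilde O(1)$. Both bounds are then $\exp(\tilde O(1+d\eps^2/\Delta^2))$.
\end{remark}

We turn to lower bounds. An algorithm has an \emph{$(R,Q,\delta)$-guarantee}, with $R<\infty$ and $Q\le\infty$, if on every instance it satisfies $\sup_T\Reg(T)\le R$ and $\sup_T\Qry(T)\le Q$ with probability at least $1-\delta$.

\begin{theorem}\label{thm:lower}
Let $\sigma(u)=1/(1+e^{-u})$, $L=2$, $B=\sqrt d$, $\Delta\le1/2$ and $\delta\le1/10$. The following hold even if contexts are i.i.d.\ and the annotator's preference probabilities are fixed in advance.
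\begin{enumerate}[label=(\roman*),leftmargin=*]
\item In either setting, if $s\le\eps$, $A=3$ and $d\ge3$, then no algorithm has an $(R,Q,\delta)$-guarantee.
\item In either setting, let $0<\eps<\Delta$, $A\ge2$ and $d\ge d_0:=\lceil64(\Delta/\eps)^2\log A\rceil$. Every guarantee has
\[
R\ge\frac{A\lfloor d/d_0\rfloor}{5000\Delta},\qquad Q\ge\frac{A\lfloor d/d_0\rfloor}{500\Delta^2}.
\]
\item In the tolerance setting with $A=2$ and $0<\eps<\Delta$, every guarantee has
\[
Q\ge\frac{\lfloor\exp(d\eps^2/(4\Delta^2))\rfloor}{250\Delta^2}.
\]
\item In the gap setting with $A=2$, $\eps=0$ and $d\ge3$, every guarantee has
\[
Q\ge\frac{(d-1)(d-2)}{\Delta^2}\log\frac1{6\delta}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Each part extends to larger $A$ by duplicating actions. Part (i) shows that the condition $s>\eps$ is exact. For $\eps=\Theta(\Delta)$ and $d\ge d_0$, part (ii) matches our regret bound, and the dependence of our gap-setting query bound on $A$ and $\Delta$, up to logarithmic factors. Taking $A=\lfloor\exp(d\eps^2/(64\Delta^2))\rfloor$ shows that no algorithm can keep the bounds of APPO once $\eps\ge\Delta d^{-1/2+c}$. Parts (ii) and (iii) match the exponent in Remark~\ref{rem:degree} up to logarithmic factors.
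\end{remark}

\begin{remark}
Part (iv) shows that the factor $m_1=\tilde\Theta(d^2)$ is forced by biased tie-breaking alone. For two actions, Theorem~\ref{thm:upper} gives $\tilde O(d^2(d+\log(1/\delta))/\Delta^2)$ queries in the gap setting, where the hidden dependence on $\delta$ is $\log\log(1/\delta)$. The two bounds match when $\log(1/\delta)\ge d$.
\end{remark}

\section{Efficient Algorithm}\label{sec:eff}

Algorithm~\ref{alg:main} is not computationally efficient. We now replace its experts and its confidence set by linear algebra in a lifted feature space, at the price of a larger power in the bounds.

\paragraph{Lifted Features} For $j\ge1$, $\|\zb\|_2\le L$, $|f|\le1$ and $\|\bt\|_2\le B$, define
\[
\bpsi_j(\zb,f)=\big((B\zb)^{\otimes(j+1)},\,-f(B\zb)^{\otimes j}\big),\qquad
\bPhi_j(\bt)=\big((\bt/B)^{\otimes(j+1)},\,(\bt/B)^{\otimes j}\big).
\]
These are pairs of symmetric tensors, so they lie in a space of dimension at most $D_j$. With $u=\la\bt,\zb\ra$,
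\begin{equation}\label{eq:lift}
\la\bPhi_j(\bt),\bpsi_j(\zb,f)\ra=u^j(u-f),\qquad\|\bPhi_j\|_2\le\sqrt2,\qquad\|\bpsi_j\|_2\le\sqrt2(LB)^{j+1}.
\end{equation}
The polynomial $u^j(u-f)$ is small if the pair is imperceptible or if the forecast is accurate. It is large if the forecast has the wrong sign on a pair with a large difference.

\paragraph{Defensive Forecasts} Fix $k\ge1$. Each pair receives a forecast $f$ and a probability $p$. Let
\[
\vb_t=\sum_{\tau\in\cC_{t-1}}(o_\tau-p_\tau)\bpsi_{2k}(\zb_\tau,f_\tau).
\]
For $\zb=\zb_t(y,y')$, write $\la\vb_t,\bpsi_{2k}(\zb,f)\ra=c_1-fc_0$. With the convention $0/0=0$, set
\begin{equation}\label{eq:defensive}
\big(f_t(y,y'),p_t(y,y')\big)=\begin{cases}\big(c_1/c_0,\ \sigma(c_1/c_0)\big)&\text{if }|c_1|\le|c_0|,\\ \big(\sign c_1,\ \ind\{c_1>0\}\big)&\text{otherwise.}\end{cases}
\end{equation}
Since $c_1$ is odd in $\zb$ and $c_0$ is even, $f_t$ is again antisymmetric.

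\begin{algorithm}[ht]
\caption{Lifted AML}\label{alg:eff}
\begin{algorithmic}[1]
\REQUIRE Degree $k$, uncertainty threshold $\Gamma$
\FOR{$t=1,2,\dots$}
\STATE Observe $x_t$, compute \eqref{eq:defensive}, find $\pi_t$ satisfying \eqref{eq:lottery}, and play $y_t^1\sim\pi_t$
\STATE Set $\bSig_t=\mathbf I+\sum_{\tau\in\cC_{t-1}}\bpsi_k(\zb_\tau,f_\tau)\bpsi_k(\zb_\tau,f_\tau)^\top$
\STATE Take $y_t^2\in\arg\max_y\|\bpsi_k(\zb_t(y_t^1,y),f_t(y_t^1,y))\|_{\bSig_t^{-1}}$, and query if the maximum is at least $\Gamma$
\ENDFOR
\end{algorithmic}
\end{algorithm}

The query rule of Algorithm~\ref{alg:eff} is the elliptical rule of \citet{zhang23} and \citet{ji}, applied to lifted features that depend on the forecast. A round takes $\mathrm{poly}(A,(d+1)^k)$ arithmetic operations, including one linear program for \eqref{eq:lottery}.

\begin{theorem}\label{thm:eff}
Let $H=100dLB\log(4/\delta)/(\kappa s)$, and let $k\ge1$ satisfy
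\begin{equation}\label{eq:kcond}
240(k+1)D_k(\eps/s)^{2k}\log H\le\kappa s^2 .
\end{equation}
Run Algorithm~\ref{alg:eff} with $\Gamma=H^{-4(k+1)}$. In both settings, with probability at least $1-\delta$, for all $T$,
\[
\Qry(T)\le H^{10(k+1)},\qquad\Reg(T)\le9H^{10(k+1)}.
\]
\end{theorem}

\begin{remark}
If $\eps/s$ is bounded away from $1$, Lemma~\ref{lem:degree} gives $k=O(d\eps^2/\Delta^2+\log H)$. Now suppose that $H\le d^{O(1)}$ and $\eps\le\Delta d^{-1/2-c}$ for a fixed $c>0$. Then a constant $k$ satisfies \eqref{eq:kcond} for all large $d$. Regret and queries are polynomial in $d$ and independent of $A$, and each round takes polynomial time. By Theorem~\ref{thm:lower}, the exponent $1/2$ cannot be lowered.
\end{remark}

\section{Conclusion and Future Work}

We determined when constant regret survives an annotator who answers imperceptible comparisons arbitrarily, and at what rate. A true gap keeps the number of labels polynomial all the way down to the limit of perception, while a tolerance of the same size does not. Two questions remain open. At constant confidence and $\eps=\Theta(\Delta)$, our query bounds in the gap setting differ by a factor of $\tilde O(d^2)$. We also do not know whether polynomial bounds can be attained in polynomial time when $\eps$ is a constant fraction of $\Delta$.

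\appendix

\section{Proof of Theorems in Section~\ref{sec:main}}\label{app:main}

\subsection{Proof of Theorem~\ref{thm:upper}}

We use three lemmas, which are proved in Appendix~\ref{app:lemmas}. The first bounds the total forecast error on perceptible pairs. For $\eta\in(0,1]$, define
\[
e_t(\eta)=\ind\{|u_t|>\eps+\eta\}\,(|u_t-f_t|-\eta)_+,\qquad
b(\eta)=\frac8{\kappa^2}\Big((d+2)\log\frac{9LB}\eta+\log\frac1\delta\Big).
\]

\begin{lemma}\label{lem:forecast}
With probability at least $1-\delta/2$, we have $\sum_{t\in\cC_T}e_t(\eta)^2\le b(\eta)$ for all $T$ and all $\eta\in(0,1]$.
\end{lemma}

Call a pair \emph{inverted} in round $t$ if $|u_t(y,y')|\ge s$ and $f_t(y,y')u_t(y,y')\le0$. This property is symmetric in $y,y'$. Let $\nu_t(y)$ be the largest $|u_t(y,y')|$ over inverted pairs containing $y$, or $0$ if there are none. The second lemma relates the loss of the lottery to inversions.

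\begin{lemma}\label{lem:lottery}
Let $f_t$ be any antisymmetric forecast, and let $\pi_t$ satisfy \eqref{eq:lottery}. In both settings, for all $a>0$,
\[
\pi_t\{y:R_t(y)\ge2a\}\le2\,\pi_t\{y:\nu_t(y)\ge a\}.
\]
\end{lemma}

The third lemma counts uncertain rounds. It is deterministic.

\begin{lemma}\label{lem:count}
Let $\eps'\ge0$ and $k\ge1$ satisfy $4m_k(\eps'/s)^{2k}\le1$, and let $\bar\beta\ge1$. Suppose that $\sum_{\tau\in\cC_{t-1}}\ell_{\eps'}(\la\bt,\zb_\tau\ra,f_\tau)^2\le\bar\beta$ for all $t\le T$ and $\bt\in\Theta_t$. Then, for all $a\in[s,1]$,
\[
|\{t\le T:U_t\ge a\}|\le2m_k\bar\beta\,(2/a)^{2k}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\eta_0=(s-\eps)/2$ and $\Lambda=\log(8/\delta)$. Then $\beta=3b(\eta_0)$ and $\Lambda\le\beta/96$. Write $\E_t$ for expectation given the past and $x_t$. We track three variables in $[0,1]$:
\[
R_t=R_t(y_t^1),\qquad Y_t=u_t^2\,\ind\{t\in\cC_t,\ (y_t^1,y_t^2)\text{ is inverted}\},\qquad Z_t=U_t\,\ind\{U_t\ge s\}.
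\]

\emph{Step 1: queries.} Fix $T$ and let $n=|\cC_T|$. Apply Lemma~\ref{lem:count} with $(\eps',k,\bar\beta)$ equal to $(0,1,\alpha\beta\log(3+n))$ in case (a), and to $(\eps,k,\beta\log(3+n))$ in case (b). In both cases,
\[
|\{t\le T:U_t\ge a\}|\le G\log(3+n)\,(s/a)^2\qquad\text{for }a\in[s,1].
\]
At $a=s$ this reads $n\le G\log(3+n)$. Let $\bar Q=3G\log G$. Since $G\ge3$, we have $3+\bar Q\le G^3$, so $G\log(3+\bar Q)\le\bar Q$. As $x/\log(3+x)$ is increasing, it follows that $n\le\bar Q$ and $G\log(3+n)\le\bar Q$. This proves the query bound. Integrating over $a$ also gives
\begin{equation}\label{eq:Z}
\sum_{t\le T}Z_t\le s\bar Q+\int_s^1\bar Q\,(s/a)^2\,da\le2s\bar Q .
\end{equation}

\emph{Step 2: regret while $\bt^*$ is plausible.} We work on the event of Lemma~\ref{lem:forecast}, intersected with four events from Lemma~\ref{lem:conc}, each with failure probability $\delta/8$. These are its first inequality for $R_t$ and $R_t^2$, and its second for $Y_t$ and $Z_t$. The intersection has probability at least $1-\delta$.

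A queried inverted pair has $|u_t|\ge s>\eps+\eta_0$, so $e_t(\eta_0)\ge|u_t|-\eta_0\ge|u_t|/2$. Hence $\sum_tY_t\le4\beta/3$.

Suppose that $\bt^*\in\Theta_t$. Then every inverted pair has $U_t(y,y')\ge|u_t(y,y')|\ge s$, and is queried if it is drawn. The two ways of choosing $y_t^2$ give, respectively,
\[
\E_tY_t\ge\frac1{2A}\E_t\big[\nu_t(y_t^1)^2\big],\qquad \E_tZ_t\ge\frac12\E_t\big[\nu_t(y_t^1)\big].
\]
Integrating Lemma~\ref{lem:lottery} over $a$ gives $\E_tR_t^2\le8\E_t[\nu_t(y_t^1)^2]$ and $\E_tR_t\le4\E_t[\nu_t(y_t^1)]$. Thus $\E_tR_t^2\le16A\,\E_tY_t$ and $\E_tR_t\le8\E_tZ_t$. If $\bt^*\in\Theta_t$ for all $t\le T$, the concentration events and \eqref{eq:Z} yield
\begin{align}
\sum_{t\le T}R_t^2&\le32A(8\beta/3+2\Lambda)+\Lambda\le90A\beta,\label{eq:R2}\\
\sum_{t\le T}R_t&\le16(4s\bar Q+2\Lambda)+\Lambda\le65s\bar Q,\label{eq:R1}
\end{align}
where the last step uses $s\bar Q\ge\beta$. Every nonzero $R_t$ is at least $\Delta$, so $R_t\le R_t^2/\Delta$. Therefore \eqref{eq:R2} and \eqref{eq:R1} imply the two regret bounds.

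\emph{Step 3: $\bt^*$ stays plausible.} We use induction. Clearly $\bt^*\in\Theta_1$. Suppose that $\bt^*\in\Theta_t$ for all $t\le T$. We may assume $n=|\cC_T|\ge1$, and we put $\eta=\eta_0/\sqrt n$. Considering $|u_t|\le\eps+\eta$ and $|u_t|>\eps+\eta$ separately shows that $\ell_\eps(u_t,f_t)\le\eta+e_t(\eta)$. Since $b(\eta)\le b(\eta_0)(1+\frac14\log n)$,
\begin{equation}\label{eq:err}
\sum_{t\in\cC_T}(\eta+e_t(\eta))^2\le2\eta_0^2+2b(\eta)\le\beta\log(3+n).
\end{equation}
So $\bt^*$ satisfies \eqref{eq:conf1} in round $T+1$.

In the gap setting, we claim that
\[
\ell_0(u_t,f_t)\le\eta+e_t(\eta)+\eps\,\ind\{R_t>0\}.
\]
If $|u_t|>\eps+\eta$, this follows from $\ell_0\le|u_t-f_t|$. Otherwise $\ell_0\le|u_t|\le\eps+\eta$, which suffices when $R_t>0$. When $R_t=0$, the action $y_t^1$ is optimal, so $|u_t|\le\eps+\eta<\Delta$ forces $u_t=0$. This proves the claim.

By \eqref{eq:R2}, at most $90A\beta/\Delta^2$ rounds up to $T$ have $R_t>0$. With \eqref{eq:err}, we obtain
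\[
\sum_{t\in\cC_T}\ell_0(u_t,f_t)^2\le2\beta\log(3+n)+180A\beta\eps^2/\Delta^2\le\alpha\beta\log(3+n).
\]
This is \eqref{eq:conf2}. Hence $\bt^*\in\Theta_{T+1}$, which completes the induction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Parts (ii) and (iii) rest on the cost of finding a hidden action in each of many contexts.

\begin{lemma}\label{lem:hidden}
Let $\sigma$ be logistic and $A\ge2$. Let the contexts be i.i.d.\ uniform on $[m]$, and let $a_1,\dots,a_m$ be independent and uniform on $\cA$. Suppose that a query $(y,y')$ in context $i$ returns a Bernoulli$(\sigma(u))$ answer, where $u$ depends only on $(i,y,y',a_i)$, $|u|\le2\Delta$, and $u=0$ unless $a_i\in\{y,y'\}$. Let $Q_0=mA/(500\Delta^2)$. If $\PP(\Qry(t-1)\le Q_0)\ge9/10$, then $\PP(y_t^1\ne a_{x_t})\ge1/5$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
In every construction, contexts are uniform, and comparing an action with itself gives a fair coin. The vectors $\eb_i$ are standard basis vectors.

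\emph{Part (i).} Use one context, actions $y\in\mathbb Z_3$ with features $\eb_y$, and three instances $j\in\mathbb Z_3$. In the gap setting, let $\bt^*=\Delta\eb_j$. All differences are at most $\eps$, so the annotator may always flip a fair coin.

In the tolerance setting, give actions $j,j+1,j+2$ the rewards $0,\Delta/2,\Delta$. For every $y$, let the annotator prefer $y$ to $y+1$ with probability $\sigma(\Delta)$. This agrees with the link on the pair $(j+2,j)$, and the other two pairs differ by $\Delta/2\le\eps$.

In either setting, the three instances induce the same law of play, and their regrets sum to at least $\Delta T$ on every path. A guarantee would bound this sum by $3R$ with probability at least $7/10$. This is impossible for $T>3R/\Delta$.

\emph{Part (ii).} Lemma~\ref{lem:pack} gives unit vectors $(\vb_y)_{y\in\cA}$ in $\R^{d_0}$ whose pairwise inner products are at most $\eps/(4\Delta)$ in absolute value. Use $m=\lfloor d/d_0\rfloor$ contexts and $m$ disjoint blocks of $d_0$ coordinates. Let $\bphi(i,y)$ equal $\vb_y$ on block $i$ and zero elsewhere. Let block $i$ of $\bt^*$ be $\frac43\Delta\vb_{a_i}$.

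Then $a_i$ is optimal in context $i$, and every other action has gap in $[\Delta,5\Delta/3]$. Any two sub-optimal actions differ by at most $2\eps/3$, and we let the annotator flip a fair coin on them. These instances belong to both settings and satisfy the conditions of Lemma~\ref{lem:hidden}.

Take any $T$ with $\PP(\Qry(T-1)\le Q_0)\ge9/10$. By the lemma, the expected number of sub-optimal rounds up to $T$ is at least $T/5$. By the guarantee, it is at most $R/\Delta+T/10$. Hence $R\ge\Delta T/10$. The choice $T=\lfloor Q_0\rfloor+1$ is always allowed and gives the bound on $R$. If $Q\le Q_0$, every $T$ is allowed, contradicting $R<\infty$.

\emph{Part (iii).} Let $m=\lfloor\exp(d\eps^2/(4\Delta^2))\rfloor$. Lemma~\ref{lem:pack} gives unit vectors $\vb_1,\dots,\vb_m\in\R^d$ with $|\la\vb_i,\vb_j\ra|\le\eps/\Delta$ for $i\ne j$. Let $\cA=\{\pm1\}$ and $\bphi(i,y)=y\vb_i/2$. In instance $(a_1,\dots,a_m,j)$, let $\bt^*=\Delta a_j\vb_j$. In every context $i$, the annotator prefers $a_i$ to $-a_i$ with probability $\sigma(\Delta)$. This agrees with the link in context $j$, and in all other contexts the difference is at most $\eps$. The law of play does not depend on $j$.

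Suppose that $Q\le Q_0=m/(250\Delta^2)$. Let $V_j$ count the visits to context $j$ up to round $T$, and let $W_j\le V_j$ count those with $y_t^1\ne a_j$. Lemma~\ref{lem:hidden} gives $\sum_j\E W_j\ge T/5$. For each $j$, the guarantee on the instances with index $j$ gives $\PP(W_j>R/\Delta)\le1/10$. Since $V_j$ is binomial with mean $T/m$,
\[
\E W_j\le\frac R\Delta+\frac T{10m}+\E\Big|V_j-\frac Tm\Big|\le\frac R\Delta+\frac T{10m}+\sqrt{\frac Tm}.
\]
Summing over $j$ gives $T/10\le mR/\Delta+\sqrt{mT}$, which fails for large $T$.

\emph{Part (iv).} The contexts are the two-element subsets $S$ of $[d-1]$. Let $\eb_S=\sum_{i\in S}\eb_i$, $\cA=\{\pm1\}$ and $\bphi(S,y)=y(\eb_d-\eb_S)/2$. Under $\bt_0=\Delta\eb_d$, action $+1$ is better by $\Delta$ in every context. Under $\bt_S=\Delta(\eb_d+\eb_S)$, its advantage in context $S'$ is $\Delta(1-|S\cap S'|)\in\{\Delta,0,-\Delta\}$. Let the annotator break ties in favor of $+1$ with probability $\sigma(\Delta)$. The answer distributions under $\bt_0$ and $\bt_S$ then differ only in context $S$. There, each query contributes a divergence of at most $\Delta\tanh(\Delta/2)\le\Delta^2/2$.

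We may assume that $Q<\infty$ and that the algorithm never exceeds $Q$ queries, since suppressing further queries preserves the guarantee. Take $T$ so large that any given context is visited more than $2R/\Delta$ times with probability at least $1-\delta$. Let $\PP_0$ and $\PP_S$ be the laws of the first $T$ rounds. Under $\PP_0$, some $S$ is queried at most $Q/\binom{d-1}2$ times in expectation. By the chain rule,
\[
\KL(\PP_0\|\PP_S)\le\frac{Q\Delta^2}{(d-1)(d-2)}.
\]
Let $E$ be the event that $-1$ is played more than $R/\Delta$ times in context $S$. The guarantee gives $\PP_0(E)\le\delta$ and $\PP_S(E^c)\le2\delta$. The Bretagnolle--Huber inequality $\PP_0(E)+\PP_S(E^c)\ge\frac12e^{-\KL(\PP_0\|\PP_S)}$ now gives the claim.
\end{proof}

\section{Proof of the Theorem in Section~\ref{sec:eff}}

\begin{proof}[Proof of Theorem~\ref{thm:eff}]
Let $K=k+1$, $J=30KD_k\log H$ and $N=J/\Gamma^2$. Since $2\sqrt2(LB)^K\le H^K$, Lemma~\ref{lem:ell} and \eqref{eq:lift} give $\Qry(T)\le N$. From $H\ge200d$ and $D_k\le(2d)^K$, we get $J\le H^{2K}$ and $N\le H^{10K}$. This proves the query bound. It also gives $\log(4N^2/\delta)\le21KH\le H^{2K}$.

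Next we bound the forecast errors. Fix $T$ and let $n=|\cC_T|\ge1$. Sums below run over $t\in\cC_T$. Put $q_t=u_t^k(u_t-f_t)$ and $\gamma_t=u_t^{2k}(u_t-f_t)$, and let $\mu_t$ be the conditional mean of $o_t$.

In both cases of \eqref{eq:defensive}, we have $(o_t-p_t)\la\vb_t,\bpsi_{2k}(\zb_t,f_t)\ra\le0$. Hence $\|\vb_{T+1}\|_2^2\le2n(LB)^{4k+2}$. Taking the inner product with $\bPhi_{2k}(\bt^*)$ gives
\[
\sum\gamma_t(o_t-p_t)\le2(LB)^{2K}\sqrt n .
\]
The terms $\gamma_t(\mu_t-o_t)$, indexed by query number and padded with zeros, are martingale differences whose conditional range has length at most $2$. By the Azuma--Hoeffding inequality and a union bound over $n$, with probability at least $1-\delta/2$, for all $T$,
\[
\sum\gamma_t(\mu_t-o_t)\le\sqrt{2n\log(4n^2/\delta)}.
\]

If $|u_t|>\eps$, then $\mu_t=\sigma(u_t)$ and
\[
\gamma_t(\mu_t-p_t)\ge\gamma_t(\sigma(u_t)-\sigma(f_t))\ge\kappa q_t^2 .
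\]
The first inequality is an equality in the first case of \eqref{eq:defensive}. In the second case, either $f_t=p_t=1$ and $\gamma_t\le0$, or $f_t=-1$, $p_t=0$ and $\gamma_t\ge0$, and it holds in each. If instead $|u_t|\le\eps$, then $\kappa q_t^2-\gamma_t(\mu_t-p_t)\le4\eps^{2k}$. Combining these bounds,
\[
\kappa\sum q_t^2\le4n\eps^{2k}+2(LB)^{2K}\sqrt n+\sqrt{2n\log(4n^2/\delta)}.
\]
By \eqref{eq:lift}, $\|\bPhi_k(\bt^*)\|_{\bSig_{T+1}}^2\le2+\sum q_t^2$. Using $n\le N=J/\Gamma^2$, we obtain
\[
\Gamma^2\|\bPhi_k(\bt^*)\|_{\bSig_{T+1}}^2\le\frac{4J\eps^{2k}}\kappa+\frac{5(LB)^{2K}}\kappa\,\Gamma\sqrt{J\log(4N^2/\delta)}\le s^{2K}.
\]
Here the first term is at most $s^{2K}/2$ by \eqref{eq:kcond}, and the second is at most $5\kappa^{-1}(LB/H)^{2K}\le s^{2K}/2$. The same bound holds when $n=0$.

An inverted pair has $|u^k(u-f)|\ge s^K$. By Cauchy--Schwarz, its lifted feature in round $t$ has $\bSig_t^{-1}$-norm at least $\Gamma$. So round $t$ is queried whenever $\nu_t(y_t^1)>0$. Letting $a\downarrow0$ in Lemma~\ref{lem:lottery} gives
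\[
\E_t\ind\{R_t(y_t^1)>0\}\le2\,\E_t\ind\{t\in\cC_t\}.
\]
Apply Lemma~\ref{lem:conc} to these two indicators, each with failure probability $\delta/4$. It follows that $\Reg(T)\le8N+9\log(4/\delta)\le9H^{10K}$.
\end{proof}

\section{Proof of Lemmas in Appendix~\ref{app:main}}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:forecast}}
\begin{proof}
Fix $j$, and let $h=(j,\bt)$ be an expert with $\|\bt-\bt^*\|_2\le2^{-j}/L$. In a queried round, write $g_t=g_h(\zb_t,f_t)$ and $\xi_t=\frac\kappa4g_t(o_t-\sigma(f_t))$, so that $|\xi_t|\le1/4$.

If $h$ abstains, then $g_t=0$. Otherwise $|u_t|>\eps$ and $u_t\in I_h(\zb_t)$. In that case $o_t$ has conditional mean $\sigma(u_t)$, and $f_t+g_t$ lies between $f_t$ and $u_t$, so $g_t(\sigma(u_t)-\sigma(f_t))\ge\kappa g_t^2$. We use $1/(1+\xi)\le1-\xi+2\xi^2$. Conditionally on everything before the answer,
\[
\E\frac1{1+\xi_t}\le1-\frac{\kappa^2g_t^2}4+\frac{\kappa^2g_t^2}8\le\exp\Big(-\frac{\kappa^2g_t^2}8\Big).
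\]
Thus $\frac{w_1(h)}{w_{T+1}(h)}\exp\big(\frac{\kappa^2}8\sum_{t\in\cC_T}g_t^2\big)$ is a nonnegative supermartingale that starts at $1$. By Ville's inequality, it stays below $2^{j+1}/\delta$ with probability at least $1-2^{-j-1}\delta$. Since $w_{T+1}(h)\le1$, on this event
\[
\frac{\kappa^2}8\sum_{t\in\cC_T}g_t^2\le d\log(1+2^{j+1}LB)+\log\frac{2\cdot4^j}\delta\qquad\text{for all }T.
\]
Take a union bound over $j$. Given $\eta$, choose $j$ with $\eta/4<2^{-j}\le\eta/2$. The right side is then at most $\kappa^2b(\eta)/8$. If $|u_t|>\eps+\eta$, the expert does not abstain and $I_h(\zb_t)\subseteq[u_t-\eta,u_t+\eta]$. Hence $e_t(\eta)\le|g_t|$ in every queried round.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:lottery}}
\begin{proof}
We drop the index $t$, and write $M(y,y')=\sign f(y,y')$ and $a'=\max\{a,s\}$. Define
\[
\cG=\{y:\Delta(x,y)<a'\},\qquad\cW=\{y:R(y)\ge2a\},\qquad\cV=\{y:\nu(y)\ge a\}.
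\]
Every action in $\cG$ is better than every action in $\cW$ by at least $a'$. This is clear if $a\ge s$. If $a<s$, the actions in $\cW$ have gap at least $\Delta$, and either $\Delta=2s$, or $\Delta=s$ and $\cG$ contains only optimal actions. In particular $\cW\subseteq\cG^c$. Note also that if $y\notin\cV$, then $M$ has the correct sign on every pair that contains $y$ and has reward difference at least $a'$.

Let $y^*$ be optimal. Then $M(y,y^*)=-1$ for $y\in\cG^c\setminus\cV$, so \eqref{eq:lottery} gives
\begin{equation}\label{eq:l1}
0\le\sum_y\pi(y)M(y,y^*)\le\pi(\cG)-\pi(\cG^c)+2\pi(\cG^c\cap\cV).
\end{equation}
By antisymmetry, $\sum_{y,y'}\pi(y)\pi(y')M(y,y')=0$. Hence \eqref{eq:lottery} is an equality for every $y'$ in the support of $\pi$. We may assume $\pi(\cW)>0$, and we average these equalities over $y'\sim\pi(\cdot\,|\,\cW)$. The terms with $y\in\cW$ cancel by antisymmetry, and $M(y,y')=1$ for $y\in\cG\setminus\cV$ and $y'\in\cW$. Therefore
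\begin{equation}\label{eq:l2}
0=\sum_{y,y'}\pi(y)\pi(y'\,|\,\cW)M(y,y')\ge\pi(\cG)-2\pi(\cG\cap\cV)-\pi(\cG^c\setminus\cW).
\end{equation}
Subtracting the right side of \eqref{eq:l2} from that of \eqref{eq:l1} gives $0\le2\pi(\cV)-\pi(\cW)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:count}}
\begin{proof}
Let $\omega=(a/2)^k$. Every round $t$ with $U_t\ge a$ is queried and has a witness $\bt_t\in\Theta_t$ with $|\la\bt_t,\zb_t\ra|\ge a$ and $f_t\la\bt_t,\zb_t\ra\le0$. Distribute these rounds, in order, among $\lceil\bar\beta/\omega^2\rceil$ lists. The total squared loss of $\bt_t$ on earlier queries is at most $\bar\beta$, so we can append $t$ to a list on which it is at most $\omega^2$. It suffices to show that each list has at most $m_k$ entries.

Suppose that some list is longer, and relabel its first $m=\lfloor m_k\rfloor+1$ entries as $1,\dots,m$. Define
\[
P_j(u)=\frac{u^k(u-f_j)}{a^k(a+|f_j|)},\qquad\bb_j=\frac{\bpsi_k(\zb_j,f_j)}{a^k(a+|f_j|)}.
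\]
By \eqref{eq:lift}, $\la\bPhi_k(\bt_i),\bb_j\ra=P_j(\la\bt_i,\zb_j\ra)$. The witness property gives $|\la\bPhi_k(\bt_i),\bb_i\ra|\ge1$.

We claim that whenever $\ell:=\ell_{\eps'}(u,f_j)\le\omega$,
\begin{equation}\label{eq:poly}
|P_j(u)|\le(\eps'/a)^k+\ell/(2\omega).
\end{equation}
Since $(\eps'/a)^k\le1/2$, Bernoulli's inequality gives $a-\eps'\ge a/(2k)\ge\omega$. If $\ell=(|u|-\eps')_+$, then $|u|\le\eps'+\ell\le a$, and
\[
|P_j(u)|\le\big((\eps'+\ell)/a\big)^k\le(\eps'/a)^k+k\ell/a .
\]
If $\ell=|u-f_j|$, then $|u|\le a+|f_j|\le2$, and $|P_j(u)|\le2^{k-1}\ell/a^k$. Since $k/a\le2^{k-1}/a^k=1/(2\omega)$, both cases give \eqref{eq:poly}.

By \eqref{eq:poly}, the triangle inequality and the construction of the list, for all $i\le m$,
\[
\Big(\sum_{j<i}\la\bPhi_k(\bt_i),\bb_j\ra^2\Big)^{1/2}\le\sqrt{m_k}\,(\eps'/s)^k+\frac12\le1 .
\]
Let $\Vb_i=\mathbf I+\sum_{j<i}\bb_j\bb_j^\top$. Then $\|\bPhi_k(\bt_i)\|_{\Vb_i}^2\le3$, so Cauchy--Schwarz gives $\|\bb_i\|_{\Vb_i^{-1}}\ge1/\sqrt3$. Also $\|\bb_i\|_2\le\sqrt2(LB/s)^{k+1}$. Lemma~\ref{lem:ell} now yields $m\le18D_k\log\big(2\sqrt6(LB/s)^{k+1}\big)\le m_k$, a contradiction.
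\end{proof}

\subsection{Proof of Lemma~\ref{lem:hidden}}
\begin{proof}
Let $n_0=A/(50\Delta^2)$, and let $N_i$ count the queries in context $i$ before round $t$. Since $x_t$ is uniform and independent of the past,
\[
\PP(N_{x_t}>n_0)\le\frac1{10}+\frac{Q_0}{mn_0}=\frac15 .
\]
Now condition on $x_t=i$ and on $(a_j)_{j\ne i}$. Let $\PP_y$ be the law of the interaction up to the choice of $y_t^1$ when $a_i=y$, with all answers in context $i$ after the first $\lfloor n_0\rfloor$ replaced by fair coins. This replacement does not change the probability of $\{y_t^1=y,\ N_i\le n_0\}$. Let $\PP_\circ$ be the law when every answer in context $i$ is a fair coin.

The divergence from a fair coin to Bernoulli$(\sigma(u))$ is $\log\cosh(u/2)\le u^2/8\le\Delta^2/2$. Each query involves at most two actions, so the chain rule gives $\sum_y\KL(\PP_\circ\|\PP_y)\le n_0\Delta^2$. By the inequalities of Pinsker and Jensen,
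\[
\frac1A\sum_y\PP_y(y_t^1=y)\le\frac1A+\sqrt{\frac{n_0\Delta^2}{2A}}\le\frac35 .
\]
Hence $\PP(y_t^1=a_{x_t})\le3/5+1/5$.
\end{proof}

\section{Auxiliary Lemmas}

The following facts are standard. We include short proofs to fix the constants.

\begin{lemma}\label{lem:ell}
Let $\bb_1,\dots,\bb_n\in\R^D$ have norm at most $M\ge1$, and let $\Vb_i=\mathbf I+\sum_{j<i}\bb_j\bb_j^\top$. If $\|\bb_i\|_{\Vb_i^{-1}}\ge\Gamma$ for all $i$, where $0<\Gamma\le1$, then $n\le6D\Gamma^{-2}\log(2M/\Gamma)$.
\end{lemma}
\begin{proof}
We have $2^{n\Gamma^2}\le(1+\Gamma^2)^n\le\det\Vb_{n+1}\le(1+nM^2/D)^D$. With $x=n\Gamma^2/D$, this gives $2^x\le(1+x)M^2/\Gamma^2\le2\cdot2^{x/2}M^2/\Gamma^2$. Solving for $x$ proves the claim.
\end{proof}

\begin{lemma}\label{lem:conc}
Let $X_t\in[0,1]$ be adapted, with conditional means $\E_tX_t$. Each of the following holds simultaneously for all $T$ with probability at least $1-\delta$:
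\[
\sum_{t\le T}X_t\le2\sum_{t\le T}\E_tX_t+\log\frac1\delta,\qquad
\sum_{t\le T}\E_tX_t\le2\sum_{t\le T}X_t+2\log\frac1\delta .
\]
\end{lemma}
\begin{proof}
On $[0,1]$, $e^x\le1+2x$ and $e^{-x}\le1-x/2$. Hence $\exp\sum_t(X_t-2\E_tX_t)$ and $\exp\sum_t(\frac12\E_tX_t-X_t)$ are supermartingales. Apply Ville's inequality.
\end{proof}

\begin{lemma}\label{lem:pack}
If $n\ge\max\{1,4\mu^{-2}\log m\}$, then $\R^n$ contains $m$ unit vectors whose pairwise inner products are at most $\mu$ in absolute value.
\end{lemma}
\begin{proof}
Draw the vectors uniformly from $\{\pm n^{-1/2}\}^n$. By Hoeffding's inequality, a given pair fails with probability at most $2e^{-n\mu^2/2}\le2/m^2$. There are fewer than $m^2/2$ pairs.
\end{proof}

\begin{lemma}\label{lem:degree}
For $0\le\rho<1$ and $k\ge1$,
\[
(k+1)D_k\,\rho^{2k}\le(d+k+1)\exp\Big(\frac{2(d+1)\rho^2}{1-\rho^2}-\frac{k(1-\rho^2)}2\Big).
\]
\end{lemma}
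\begin{proof}
We have $(k+1)D_k=(d+k+1)\binom{d+k}k$, and $\binom{d+k}kx^k\le(1-x)^{-(d+1)}$ for $x\in[0,1)$. Take $x=2\rho^2/(1+\rho^2)$. Then $\rho^2=x\big(1-\frac{1-\rho^2}2\big)$ and $(1-x)^{-1}=1+\frac{2\rho^2}{1-\rho^2}$. Apply $1+v\le e^v$ to both factors.
\end{proof}

\begin{thebibliography}{99}
\bibitem[Abbasi-Yadkori et~al.(2012)]{abbasi} Abbasi-Yadkori, Y., P\'al, D., and Szepesv\'ari, C. Online-to-confidence-set conversions and application to sparse stochastic bandits. \emph{AISTATS}, 2012.
\bibitem[Acharya et~al.(2016)]{acharya} Acharya, J., Falahatgar, M., Jafarpour, A., Orlitsky, A., and Suresh, A.~T. Maximum selection and sorting with adversarial comparators and an application to density estimation. arXiv:1606.02786, 2016.
\bibitem[Ajtai et~al.(2015)]{ajtai} Ajtai, M., Feldman, V., Hassidim, A., and Nelson, J. Sorting and selection with imprecise comparisons. arXiv:1501.02911, 2015.
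\bibitem[Alon(2009)]{alon} Alon, N. Perturbed identity matrices have high rank: Proof and applications. \emph{Combinatorics, Probability and Computing}, 18, 2009.
\bibitem[Appel and Kosoy(2025)]{appel} Appel, A. and Kosoy, V. Regret bounds for robust online decision making. arXiv:2504.06820, 2025.
\bibitem[Bengs et~al.(2023)]{bengs} Bengs, V., Haddenhorst, B., and H\"ullermeier, E. Identifying Copeland winners in dueling bandits with indifferences. arXiv:2310.00750, 2023.
\bibitem[Cheng et~al.(2024)]{cheng} Cheng, Y., Yao, F., Liu, X., and Xu, H. Learning from imperfect human feedback: A tale from corruption-robust dueling. arXiv:2405.11204, 2024.
\bibitem[Di et~al.(2025)]{di} Di, Q., He, J., and Gu, Q. Nearly optimal algorithms for contextual dueling bandits from adversarial feedback. \emph{ICML}, 2025.
\bibitem[Du et~al.(2020)]{du} Du, S.~S., Kakade, S.~M., Wang, R., and Yang, L.~F. Is a good representation sufficient for sample efficient reinforcement learning? \emph{ICLR}, 2020.
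\bibitem[Dud\'ik et~al.(2015)]{dudik} Dud\'ik, M., Hofmann, K., Schapire, R.~E., Slivkins, A., and Zoghi, M. Contextual dueling bandits. \emph{COLT}, 2015.
\bibitem[Fishburn(1984)]{fishburn} Fishburn, P.~C. Probabilistic social choice based on simple voting comparisons. \emph{Review of Economic Studies}, 51, 1984.
\bibitem[Freund et~al.(1997)]{freund} Freund, Y., Schapire, R.~E., Singer, Y., and Warmuth, M.~K. Using and combining predictors that specialize. \emph{STOC}, 1997.
\bibitem[Ji et~al.(2024)]{ji} Ji, K., He, J., and Gu, Q. Reinforcement learning from human feedback with active queries. arXiv:2402.09401, 2024.
\bibitem[Laffond et~al.(1993)]{laffond} Laffond, G., Laslier, J.-F., and Le~Breton, M. The bipartisan set of a tournament game. \emph{Games and Economic Behavior}, 5, 1993.
\bibitem[Lattimore et~al.(2020)]{lattimore} Lattimore, T., Szepesv\'ari, C., and Weisz, G. Learning with good feature representations in bandits and in RL with a generative model. \emph{ICML}, 2020.
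\bibitem[Luce(1956)]{luce} Luce, R.~D. Semiorders and a theory of utility discrimination. \emph{Econometrica}, 24, 1956.
\bibitem[Merlis and Mannor(2021)]{merlis} Merlis, N. and Mannor, S. Lenient regret for multi-armed bandits. \emph{AAAI}, 2021.
\bibitem[Oh(2026)]{oh} Oh, Y. Robust linear dueling bandits with post-serving context under unknown delays and adversarial corruptions. arXiv:2605.01752, 2026.
\bibitem[Russo and Van~Roy(2013)]{russo} Russo, D. and Van~Roy, B. Eluder dimension and the sample complexity of optimistic exploration. \emph{NeurIPS}, 2013.
\bibitem[Sekhari et~al.(2023)]{sekhari} Sekhari, A., Sridharan, K., Sun, W., and Wu, R. Contextual bandits and imitation learning with preference-based active queries. \emph{NeurIPS}, 2023.
\bibitem[Vovk et~al.(2005)]{vovk} Vovk, V., Takemura, A., and Shafer, G. Defensive forecasting. \emph{AISTATS}, 2005.
\bibitem[Zhang et~al.(2026)]{zhang26} Zhang, C., Li, X., Di, Q., Zhang, W., and Gu, Q. Saturation-insensitive dueling bandits with general function approximation. arXiv:2609.33011, 2026.
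\bibitem[Zhang et~al.(2023)]{zhang23} Zhang, W., He, J., Fan, Z., and Gu, Q. On the interplay between misspecification and sub-optimality gap in linear contextual bandits. arXiv:2303.09390, 2023.
\bibitem[Zhao and Jun(2026)]{zhaojun} Zhao, Y. and Jun, K.-S. Towards optimality in active preference learning. arXiv:2602.01581, 2026.
\end{thebibliography}

\end{document}
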